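# Limits of One-Class Learning by the Mean: Almost Disjoint Halfspaces with Almost Equal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Bauman and Bauman showed that a linearly separable class is determined by its mean, and proposed to recover it from the mean of a labeled sample. We find the limit of this approach on the Boolean cube $\{0,1\}^n$ with the uniform distribution. We construct any fixed number of almost disjoint halfspaces of equal size whose means agree to within $2^{-n+o(n)}$. The exponent is optimal, because the means of distinct halfspaces are at $\ell_1$ distance at least $2^{-n}/(n+1)$. We then prove that, in the worst case, an algorithm that sees only the sample mean needs $4^{n-o(n)}$ labeled elements to reach any fixed positive F-score, while $O(n^44^n)$ suffice for exact recovery.

## 1 Introduction

In semi-supervised one-class learning, the unlabeled data are known and only some elements of the target class are labeled. Bauman and Bauman [3] characterized a linearly separable class as the largest set with its mean. Their algorithm averages the labeled elements and uses linear programming to find the largest set with that average. On handwritten digits, a few hundred labels gave high precision and recall.

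We ask whether this algorithm, or a better way of decoding the mean, can guarantee such performance. We take the unlabeled data to be the whole Boolean cube, where the evidence is favorable. There, first moments determine a halfspace stably, with bounds independent of the dimension, if errors are counted as a fraction of the cube [7]. Precision and recall, however, count errors relative to the class. We show that on this scale a rough approximation is essentially as hard as exact recovery.

Our contributions are the following:

- The mean determines the *size* of a halfspace stably, and distinct halfspaces have means at least $2^{-n}/(n+1)$ apart (Lemma 1).
- This distance is attained, up to a factor $2^{o(n)}$, by arbitrarily many almost disjoint halfspaces (Theorem 1).
- Learning from the sample mean has a threshold at $4^{n+o(n)}$ labels. Below it the worst-case F-score tends to zero, and above it the class can be recovered exactly (Theorem 2).

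## 2 Related work

The earlier work falls into two groups. The first concerns Chow's theorem [6], by which the size and the mean together determine a Boolean halfspace. The closest result is that of De, Diakonikolas, Feldman and Servedio [7]. They show that knowing the Chow parameters to accuracy $\varepsilon^{O(\log^2(1/\varepsilon))}$ determines a halfspace up to $\varepsilon2^n$ points, and that accuracy polynomial in $\varepsilon$ is not enough. Their lower bound concerns errors tending to zero, and does not exclude recovering 99% of every class from a mean known to accuracy $n^{-O(1)}$. Strong instability is known for a different kind of measurement, the X-rays of discrete tomography [2].

The second group concerns positive examples and relative error. If the sample itself is kept, then by the VC bound [4] the smallest halfspace containing $O((n/\gamma)\log(1/\gamma))$ labeled elements has precision and recall at least $1-\gamma$ with high probability. De, Diakonikolas and Servedio [8] learn the uniform distribution on a Boolean halfspace in polynomial time. Chen et al. [5] prove a lower bound for relative-error testing, using the fact that a small Hamming ball is concentrated on its outer layer. We use a weighted form of this fact.

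Our lower bound is exponential, has the optimal exponent, and holds even for F-scores close to zero. It uses the ill-conditioned matrices of Alon and Vũ [1], the standard aggregation of integer equations, and Lindeberg's replacement method. The idea of canceling a discrepancy with ever rarer points was suggested by Simons' example [9] of a sum of three random variables whose expectation is not determined by their marginals.

## 3 Construction

As in [3], a fuzzy set is a function $h:\{0,1\}^n\to[0,1]$. Its size is $|h|=\sum_xh(x)$ and its mean is $\mu(h)=\sum_xxh(x)/|h|$. Sets are identified with their indicator functions. A *halfspace* is a nonempty set $\{x\in\{0,1\}^n:w\cdot x<\theta\}$. Unit vectors are written $e_a$.

### 3.1 What the Mean Determines

**Lemma 1.** *Let $A$ be a halfspace, $h\ne0$ a fuzzy set, and $\delta=\|\mu(h)-\mu(A)\|_1$. Then*
$$|A|\ge(1-(n+1)\delta)\,|h|.$$
*Moreover, distinct halfspaces $A,B$ satisfy $\|\mu(A)-\mu(B)\|_1\ge2^{-n}/(n+1)$.*

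*Proof.* Reflect coordinates to make the weights nonnegative, scale the threshold to 1, and truncate the weights at 1. Then $A=\{\ell>0\}$, where $\ell(x)=1-w\cdot x$ and $0\le w_a\le1$.

If $x\in A$ and $x_a=1$, then $x-e_a\in A$ and $\ell(x-e_a)\ge w_a$. Hence
$$\ell(x)+\sum_{a:x_a=1}\ell(x-e_a)\ge1.$$
When we sum over $x\in A$, each point of $A$ occurs at most $n+1$ times. So $\ell(\mu(A))\ge1/(n+1)$, and the first claim follows from
$$|A|\,\ell(\mu(A))=\sum_A\ell\ \ge\ \sum_xh(x)\ell(x)\ \ge\ |h|\big(\ell(\mu(A))-\delta\big).$$

If $|B|>|A|$, the first claim with $h=B$ gives $(n+1)\delta\ge1/|B|\ge2^{-n}$. The case $|B|<|A|$ is symmetric. If $|B|=|A|$, then $\sum_A\ell>\sum_B\ell$. The integer vectors $\sum_Ax$ and $\sum_Bx$ therefore differ, and $\delta\ge2^{-n}$. ∎

### 3.2 A Chain of Sparse Vectors

The next lemma gives sparse vectors on a hyperplane, together with an affine combination of them that nearly equals a vector off that hyperplane.

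**Lemma 2.** *For every $R\ge2$ there are integers $r\ge1$ and $k=r+1$ and a constant $C_0$ with the following property. For every $p=1+mr$ with $m\ge1$, there are vectors $z_0,\dots,z_p\in\mathbb Z_{\ge0}^{\{0,\dots,p\}}$, a linear function $L$, and reals $\lambda_0,\dots,\lambda_p$ such that:*

1. *Each $z_j$ has coordinate sum $k$, has no nonzero coordinate beyond $j+k$, and has entries at most 1 outside coordinate 0.*
2. *$L(z_0)=0$, and $L(z_j)=1$ for $j\ge1$.*
3. *$\lambda_0=-1$, $\sum_{j\ge1}\lambda_j=1$, $|\lambda_j|\le C_0R^{-j}$, and $\|\sum_{j\ge0}\lambda_jz_j\|_1\le C_0R^{-p}$.*

*Proof.* Alon and Vũ [1] proved that the largest possible absolute value of an entry of the inverse of an invertible $r\times r$ zero-one matrix is $r^{(1/2+o(1))r}$. We can therefore fix such a matrix $H$ and an entry $K=(H^{-1})_{\alpha\beta}$ with $|K|\ge R^r$.

Label the indices $2,\dots,p$, in lexicographic order, by the pairs $(a,c)$ with $0\le a<m$ and $1\le c\le r$. Let $z'_{(a,c)}$ be row $c$ of $H$, placed in the coordinates $(a,\cdot)$. If $c=\beta$ and $a\ge1$, add $e_{(a-1,\alpha)}$ to it. With $\lambda'_{(a,c)}=(-K)^{-a}(H^{-1})_{\alpha c}$, the following sum telescopes:
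$$\sum_{a,c}\lambda'_{(a,c)}z'_{(a,c)}=(-K)^{-(m-1)}e_{(m-1,\alpha)}.$$

Put $z'_1=e_1$. If $|\sum_{a,c}\lambda'_{(a,c)}|\ge1$, put $\lambda'_1=0$. Otherwise add $e_1$ to $z'_{(0,\beta)}$ and put $\lambda'_1=-K$. In both cases $\sum_j\lambda'_jz'_j$ is the vector displayed above, and $|\sum_j\lambda'_j|\ge1$. Dividing the $\lambda'_j$ by their sum defines $\lambda_1,\dots,\lambda_p$.

The $z'_j$ are the rows of a block triangular matrix with invertible diagonal blocks. So some linear function $L$ of coordinates $1,\dots,p$ equals 1 on all of them. Each $z'_j$ has at most $k$ ones. Set $z_0=ke_0$, and obtain $z_j$ from $z'_j$ by raising coordinate 0 until the coordinate sum is $k$.

The vector $\sum_{j\ge0}\lambda_jz_j$ has coordinate sum zero, so its $\ell_1$ norm is at most $2|K|^{-(m-1)}$. Both bounds in item 3 now follow from $|K|\ge R^r$. ∎

### 3.3 Almost Disjoint Classes with Almost Equal Means

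Each of our $J$ classes will consist mostly of a private set $E_{0,i}$, whose points have a single one in a group $U_i$ of coordinates. Certain rare points have $M$ ones in $U_i$, so a change of relative size $1/M$ among them cancels the effect of $E_{0,i}$ on the mean. Lemma 2 allows a linear inequality to make this change with almost no other effect on the mean.

Fix $J\ge2$ and $0<\varepsilon<1/4$. We choose a large integer $M$ and then let $n\to\infty$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $J$ and $\varepsilon$. The terms $o(1)$, and how large $n$ must be, may also depend on $M$.

**Coordinates.** Apply Lemma 2 with $R=2^{60J/\varepsilon}$ and the largest admissible $p\le\varepsilon n/(30J)$. Then $R^{-p}\le2^{-n}$. Form a group $Y$ of coordinates from the following disjoint *blocks*:

- one block $Y_*$ of size $p$;
- for each $i\in[J]$ and $0\le j\le p$, three blocks $Y_{i,j,1},Y_{i,j,2},Y_{i,j,3}$, each of size $\lceil p/(j+1)^2\rceil$.

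Thus $|Y|\le13Jp$. For a block $C\subset Y$ put $\pi_C=|C|/|Y|$. This is $\Omega(1)$ for $Y_*$ and $\Omega((j+1)^{-2})$ for $Y_{i,j,c}$.

There are further groups $B_0,B_1,B_2,G$ and $S_i,U_i,V_i$ for $i\in[J]$. Each of these is a single block, whose size is chosen in Lemma 3. Let $x$ be a zero-one vector on all these groups. We write $\kappa_C$ for its number of ones in a group or block $C$, and $\kappa=(b,s,u,v,g,y)$ for the vector of its counts in the groups. Consider the system
$$
\begin{aligned}
&b_0+b_1+b_2=1,\qquad b_0+\textstyle\sum_is_i=1,\qquad \sum_iu_i=b_0+Mb_2,\\
&v_i=u_i+M(1-b_2-s_i)\quad(i\in[J]),\qquad g=6kb_0,\qquad 2y+g=6k.
\end{aligned}\tag{1}
$$
It has exactly $3J$ solutions in nonnegative integers:

| | $b$ | $s$ | $u$ | $v$ | $g$ | $y$ |
|---|---|---|---|---|---|---|
| $\kappa^{0,i}$ | $(1,0,0)$ | $0$ | $e_i$ | $M\mathbf 1+e_i$ | $6k$ | $0$ |
| $\kappa^{1,i}$ | $(0,1,0)$ | $e_i$ | $0$ | $M\mathbf 1-Me_i$ | $0$ | $3k$ |
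| $\kappa^{2,i}$ | $(0,0,1)$ | $e_i$ | $Me_i$ | $0$ | $0$ | $3k$ |

In the last row, $u$ is forced by $v_i\ge0$. The table shows that
$$\kappa^{0,i}-\tfrac1M(\kappa^{2,i}-\kappa^{1,i})\quad\text{does not depend on }i.\tag{2}$$
Let $E_{a,i}=\{x:\kappa(x)=\kappa^{a,i}\}$ and $\eta=\varepsilon/(3J)$.

**Lemma 3.** *There is an equation $w\cdot\kappa=\theta$, with integer coefficients $0<w_C<\theta$, that has the same nonnegative integer solutions as (1). The groups other than $Y$ can be given sizes that tend to infinity and are $o(n)$, so that:*

1. *All the sets $E_{0,i}$ have exactly the same size $W$.*
2. *Each $E_{1,i}$ and each $E_{2,i}$ has size $(\eta+o(1))W$.*
3. *Only $o(W)$ points satisfy $w\cdot\kappa<\theta$.*

*Proof.* Move all terms of (1) to the left. Add $2M+3$ times the first equation, twice the third, all the equations for the $v_i$, and a large multiple of the last. The resulting affine form $P$ has positive coefficients, and that of $y$ is strictly the largest.

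The form $P$ has finitely many nonnegative integer zeros. Choose an integer combination $P'$ of the equations that vanishes at such a zero only if it solves (1). The ratio $|P'|/|P|$ is bounded on the other nonnegative integer points. So for a large integer $\Lambda$, the form $\Lambda P+P'=w\cdot\kappa-\theta$ has the required zeros, its coefficients are positive, and $w_Y$ is strictly the largest. Every group occurs in some solution together with another group, so $w_C<\theta$.

Let $q=\lfloor|Y|^{1/w_Y}\rfloor$. Give each group $C\ne Y$ the size $q^{w_C}$, except that
$$|V_i|=q^{w_{V_i}}+M,\qquad |B_1|=\lceil c_1q^{w_{B_1}}\rceil,\qquad |B_2|=\lceil c_2q^{w_{B_2}}\rceil,$$
where $c_1,c_2>0$ do not depend on $n$. The number of points with a fixed vector $\kappa$ is
$$\prod_C\binom{|C|}{\kappa_C}=(1+o(1))\,\frac{q^{w\cdot\kappa}c_1^{b_1}c_2^{b_2}}{\prod_C\kappa_C!},$$
with products over the groups. This proves item 3. For $\kappa^{a,i}$ the denominator does not depend on $i$, so $c_1,c_2$ can be chosen to give item 2.

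Finally, $|E_{0,i}|$ is a number independent of $i$ times $|U_i|(|V_i|-M)=q^{w_{U_i}+w_{V_i}}$. This exponent is independent of $i$ because $w\cdot\kappa^{0,i}=\theta$. ∎

**A common hyperplane.** Let $y^i\in\mathbb Z^{\{0,\dots,p\}}$ be the vector of counts in the blocks $Y_{i,j,1}$. Consider the linear conditions
$$
\begin{aligned}
&\theta-w\cdot\kappa=0,\qquad \kappa_{Y_*}=0,\qquad \kappa_{Y_{i,j,1}}=\kappa_{Y_{i,j,2}}=\kappa_{Y_{i,j,3}}\quad(\text{all }i,j),\\
&\textstyle\sum_jy^i_j=ks_i\quad(\text{all }i),\qquad \sum_iL(y^i)=b_2.
\end{aligned}
$$
Add the corresponding affine forms, in this order, with rapidly decreasing positive coefficients. The sum $\Phi(x)$ has the sign of the first form that is nonzero at $x$.

The zero set of $\Phi$ consists of the sets $E_{0,i}$ and of sets $T_i\subset E_{1,i}\cup E_{2,i}$. On $T_i$, the vector $y^i$ has coordinate sum $k$, we have $L(y^i)=b_2$, and $y^j=0$ for $j\ne i$.

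Put $D=\{\Phi>0\}$. This set contains $0$, all unit vectors, and every point of $E_{1,i}\cup E_{2,i}$ that has a one in $Y_*$. By Lemma 3,
$$|D|+\textstyle\sum_i|T_i|\le(2J\eta+o(1))W\le\varepsilon W.\tag{3}$$

A *cell* is a nonempty set obtained by prescribing the counts of $x$ in all blocks. A cell $\tau\subset E_{1,i}\cup E_{2,i}$ has size
$$|\tau|=(\eta+o(1))W\,\frac{\prod_{C\subset Y}\binom{|C|}{\kappa_C}}{\binom{|Y|}{3k}}=\Omega\Big(W\prod_{C\subset Y}\pi_C^{\kappa_C}\Big).\tag{4}$$

**Lemma 4.** *If $M$ is large, then for each $i$ there is a linear function $\psi_i$ such that $f_i=\max(-1,\min(1,\psi_i(y^i)))$ satisfies*
$$\sum_{T_i}f_i=0,\qquad\sum_{T_i}f_ib_2=\frac WM,\qquad\Big\|\sum_{T_i}f_iy^i\Big\|_1=O(2^{-n}W),\qquad\sum_{T_i}f_i^2=O(W/M^2).$$

*Proof.* For $0\le j\le p$, the points of $T_i$ with $y^i=z_j$ form a cell $\tau_j$. By (4), its size is $\Omega(W(j+k+1)^{-6k})$. Let $f=W\lambda_j/(M|\tau_j|)$ on $\tau_j$, and $f=0$ on the rest of $T_i$. Since the $\lambda_j$ decay geometrically, $|f|=O(1/M)$ uniformly. Thus for large $M$ this function satisfies
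$$|f|\le1,\qquad\sum_{T_i}fy^i=\frac WM\sum_{j\ge0}\lambda_jz_j.\tag{5}$$

Let $f_i$ minimize $\frac12\sum f^2$ subject to (5). Comparison with $f$ gives the fourth claim. The constraints are linear, so there is a Lagrange multiplier $\psi_i$ for which $f_i$ minimizes $\sum(f^2/2-f\psi_i(y^i))$ over $|f|\le1$. Hence $f_i$ has the stated form. The first three claims follow by applying the coordinate sum, $L$, and the $\ell_1$ norm to the equality in (5). ∎

**Theorem 1.** *For every $J\ge2$, every $0<\varepsilon<1/4$ and all sufficiently large $n$, there are halfspaces $A_1,\dots,A_J\subset\{0,1\}^n$ of equal size such that, for $i\ne j$,*
$$|A_i\cap A_j|\le\varepsilon|A_1|\qquad\text{and}\qquad\|\mu(A_i)-\mu(A_j)\|_1\le3n\,2^{-(1-\varepsilon/2)n}.$$

*Proof.* The groups leave $d\ge(1-\varepsilon/2)n$ coordinates unused. Write points of the cube as $(x,\xi)$ with $\xi\in\{0,1\}^d$. Let $\xi(t)$ be the first $d$ binary digits of $t\in[0,1)$, and let $I_\xi$ be the dyadic interval on which $\xi(t)=\xi$.

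**Fuzzy classes.** Define
$$
t_i(x)=\begin{cases}1,&x\in D\cup E_{0,i},\\ (1-f_i(x))/2,&x\in T_i,\\ (1+f_j(x))/2,&x\in T_j,\ j\ne i,\\ 0,&\text{otherwise.}\end{cases}
$$
Let $h_i(x,\xi)$ be the fraction of $I_\xi$ lying below $t_i(x)$. By Lemma 4, all the $h_i$ have the same integer size $2^dN$, where
$$N=W+|D|+\tfrac12\textstyle\sum_j|T_j|,\qquad W\le N\le2W.$$

**Their means.** We have $\xi(1-t)=\mathbf1-\xi(t)$ almost everywhere. Therefore
$$\int_{t}^{1-t}\big(\xi(t')-\tfrac12\mathbf1\big)\,dt'=0\qquad(0\le t\le1).\tag{6}$$
For every $x$, the numbers $t_i(x)$ and $t_j(x)$ are equal or add up to 1. So the $\xi$-parts of the means $\mu(h_i)$ coincide exactly.

For a block $C$, the sum $\sum_xt_i\kappa_C$ equals a quantity independent of $i$ plus
$$\sum_{E_{0,i}}\kappa_C-\sum_{T_i}f_i\kappa_C.\tag{7}$$
On $T_i$ we have $\kappa=\kappa^{1,i}+b_2(\kappa^{2,i}-\kappa^{1,i})$. So for a block outside $Y$, Lemma 4 shows that (7) is $W$ times a coordinate of (2), which is independent of $i$. For the blocks inside $Y$, the absolute values of (7) add up to $O(2^{-n}W)$.

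Each $t_i$ is constant on cells, so all coordinates in one block have the same mean. It follows that
$$\|\mu(h_i)-\mu(h_j)\|_1=O(2^{-n}).\tag{8}$$

**Linear separability.** The linear function
$$\varphi_i=2\big(u_i-ML(y^i)\big)-b_0$$
equals $1$ on $E_{0,i}$, equals $-1$ on $E_{0,j}$ for $j\ne i$, and vanishes on every $T_j$. The midpoint $\operatorname{mid}(I_\xi)$ is an affine function of $\xi$. For large $\Lambda$, consider the affine function
$$\Psi_i=\Lambda^2\Phi+\Lambda\varphi_i+\tfrac12\Big(1-\psi_i(y^i)+\sum_{j\ne i}\psi_j(y^j)\Big)-\operatorname{mid}(I_\xi).$$
As $\Lambda\to\infty$, it tends to $+\infty$ if $x\in D\cup E_{0,i}$, stays fixed if $x\in\bigcup_jT_j$, and tends to $-\infty$ otherwise. For $x\in T_j$, it is positive exactly when $\operatorname{mid}(I_\xi)<t_i(x)$. So the indicator of $\{\Psi_i>0\}$ differs from $h_i$ in at most $\sum_j|T_j|$ points.

Let $A_i$ consist of the $2^dN$ points with the largest values of $\Psi_i$, with ties broken by a small generic linear perturbation. This is a halfspace. The sets $A_i$ and $\{\Psi_i>0\}$ are nested, and their sizes differ by at most $\sum_j|T_j|$. Hence
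$$\textstyle\sum|\mathbf 1_{A_i}-h_i|\le2\sum_j|T_j|\le N=2^{-d}|A_i|.\tag{9}$$
Thus $\|\mu(A_i)-\mu(h_i)\|_1\le n2^{-d}$, which with (8) bounds the distance between the means.

Finally, $A_i$ contains $(D\cup E_{0,i})\times\{0,1\}^d$, and its other points have $x\in\bigcup_jT_j$. The bound on the intersections follows from (3). ∎

## 4 Size of the labeled sample

**Problem.** Let $l$ labeled elements be drawn independently and uniformly from an unknown halfspace $A$. A *mean-based algorithm* receives $n$, $l$, the size $|A|$ and the exact sample mean, and returns a fuzzy set $h$. It may be randomized and use unlimited computation. The linear program of [3] in the original feature space is an example. We measure performance by the harmonic mean of precision and recall,
$$F(h,A)=\frac{2\sum_{x\in A}h(x)}{|h|+|A|}.$$

Theorem 1 does not by itself give a lower bound on $l$, since the fluctuations of the sample mean could reveal the covariance of the class. We therefore compare the covariances of the classes constructed above.

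Let $\Sigma_i$ be the covariance matrix of the uniform distribution on $A_i$. The set $A_i$ contains $\{0,e_a\}\times\{0,1\}^d$ for every $x$-coordinate $a$. Consequently:

$(\ast)$ For each of the $n$ coordinates, there is an event of probability at least $1/N$ under $A_i$, conditionally on which that coordinate is a fair bit independent of the others.

By the law of total variance, $\Sigma_i\succeq I/(4nN)$. Note that $N$ is bounded by a polynomial in $n$, since the points it counts have at most $\theta$ ones. For vectors and matrices, define
$$\|m\|_*=\|\Sigma_1^{-1/2}m\|_2,\qquad\|\Delta\|_*=\|\Sigma_1^{-1/2}\Delta\Sigma_1^{-1/2}\|_{\mathrm F},$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. A matrix with exponentially small entries has norm $o(1)$.

**Lemma 5.** $\|\Sigma_i-\Sigma_1\|_*=O(M^{-1/2})+o(1)$.

*Proof.* Assume $i\ne1$. For a cell $\tau$, put
$$\rho_\tau=|\tau|/N,\qquad\nu_\tau=\rho_\tau\,(t_i-t_1)(\tau),\qquad m_\tau=\mu(\tau\times\{0,1\}^d)-\mu(A_1).$$
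The covariance of the uniform distribution on $\tau\times\{0,1\}^d$ is $Q_\tau+\frac14\Pi_\xi$, where
$$Q_\tau=\sum_{C:\,|C|\ge2}\frac{\kappa_C(|C|-\kappa_C)}{|C|(|C|-1)}\,\Pi_C.$$
Here $\Pi_C$ projects onto the vectors supported on the block $C$ with coordinate sum zero, and $\Pi_\xi$ projects onto the last $d$ coordinates.

Call $\tau$ *full* if $\tau\subset D\cup E_{0,1}$. For such cells $\tau\times\{0,1\}^d\subset A_1$, so
$$\Sigma_1\succeq\sum_{\tau\text{ full}}\rho_\tau\big(m_\tau m_\tau^T+Q_\tau+\tfrac14\Pi_\xi\big).\tag{10}$$
In particular, $\|m_\tau\|_*\le\rho_\tau^{-1/2}$ for full $\tau$. We also use the fact that $\Sigma_1\succeq\Gamma\succeq0$ implies $\|\Gamma^{1/2}\Delta\Gamma^{1/2}\|_*\le\|\Delta\|_{\mathrm F}$.

By (8) and (9), we may compute $\Sigma_i-\Sigma_1$ from the second moments of $h_i$ and $h_1$ about $\mu(A_1)$, with exponentially small error. The cross terms with $\xi-\frac12\mathbf1$ vanish by (6). The result is $\Delta_1+\Delta_2+\Delta_3$, where
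$$\Delta_1=\sum_\tau\nu_\tau m_\tau m_\tau^T,\qquad\Delta_2=\sum_\tau\nu_\tau Q_\tau,$$
$$\Delta_3=\frac1N\sum_x\int_{t_1(x)}^{t_i(x)}\big(\xi(t)-\tfrac12\mathbf1\big)\big(\xi(t)-\tfrac12\mathbf1\big)^Tdt.$$

The weight $\nu_\tau$ equals $W/N$ on the cell $E_{0,i}$ and $-W/N$ on the cell $E_{0,1}$. Otherwise it is supported on the family $\mathcal T$ of cells in $T_1\cup T_i$. For every block $C\subset Y$,
$$\sum_{\tau\in\mathcal T}\nu_\tau^2/\rho_\tau=O(M^{-2}),\qquad\sum_{\tau\in\mathcal T:\ \kappa_C>0}\rho_\tau=O(\pi_C^3).\tag{11}$$
The first bound is Lemma 4. For the second, points of $T_1\cup T_i$ avoid $Y_*$, and if they meet another block of $Y$ then they meet all three of its copies. A random $3k$-subset of $Y$ does this with probability at most $(3k\pi_C)^3$.

**The term $\Delta_1$.** For $a\in\{1,2\}$, the cell of $E_{a,j}$ with $3k$ ones in $Y_*$ is full, and it has $\rho_\tau=\Omega(1)$ by (4). Denote its vector $m_\tau$ by $m^{a,j}$. Then $\|m^{a,j}\|_*=O(1)$, and likewise $\|m_{E_{0,1}}\|_*=O(1)$. The mean of a cell is linear in its counts, so (2) gives
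$$m_{E_{0,i}}-m_{E_{0,1}}=\tfrac1M\big(m^{2,i}-m^{1,i}-m^{2,1}+m^{1,1}\big).$$
Hence $E_{0,i}$ and $E_{0,1}$ together contribute $O(1/M)$ to $\|\Delta_1\|_*$.

Moving a single one from $Y_*$ to another block $C\subset Y$ gives a full cell with $\rho_\tau=\Omega(\pi_C)$. This move therefore changes $m^{a,j}$ by a vector of norm $O(\pi_C^{-1/2})$. For $\tau\in\mathcal T$, the vector $m_\tau$ is some $m^{a,j}$ plus $3k$ such vectors, so
$$\|m_\tau\|_*^4=O\Big(\sum_{C\subset Y:\ \kappa_C>0}\pi_C^{-2}\Big).$$
By (11), $\sum_{\mathcal T}\rho_\tau\|m_\tau\|_*^4=O(\sum_C\pi_C)=O(1)$. Cauchy–Schwarz now gives $\sum_{\mathcal T}|\nu_\tau|\|m_\tau\|_*^2=O(1/M)$. Thus $\|\Delta_1\|_*=O(1/M)$.

**The term $\Delta_2$.** Let $\omega_C$ be the sum of $\rho_\tau$ over the full cells with $0<\kappa_C<|C|$. By (10), $\Sigma_1\succeq\sum_C(\omega_C/|C|)\Pi_C$. By (8), $\sum_\tau\nu_\tau\kappa_C$ is exponentially small. Since $\Pi_C$ has rank $|C|-1$, we obtain
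$$\|\Delta_2\|_*\le\Bigg(\sum_{C:\,|C|\ge2}\frac{\big(\sum_\tau\nu_\tau\kappa_C^2\big)^2}{(|C|-1)\,\omega_C^2}\Bigg)^{1/2}+o(1).$$

There are $O(1)$ blocks outside $Y$. Each has a positive count in $E_{0,1}$ or in one of the cells defining the $m^{a,j}$, so $\omega_C=\Omega(1)$. Its numerator is bounded for fixed $M$, and $|C|\to\infty$. These blocks contribute $o(1)$.

For $C\subset Y$ we have $\omega_C=\Omega(\pi_C)$. By (11) and Cauchy–Schwarz, the numerator is $O(M^{-2}\pi_C^3)$. Summing over $C$ gives $\|\Delta_2\|_*=O(1/M)+o(1)$.

**The term $\Delta_3$.** Its diagonal vanishes because $\sum_x(t_i-t_1)=0$, and the contributions of $E_{0,i}$ and $E_{0,1}$ cancel. For $x\in T_j$ with $j\in\{1,i\}$, the interval of integration has length $|f_j(x)|$.

For $a<c$, the product $(\xi_a-\frac12)(\xi_c-\frac12)$ integrates to zero over every dyadic interval of length $2^{1-c}$. Its integral over our interval is therefore at most $\min(|f_j|,2^{1-c})\le(2^{1-c}|f_j|)^{1/2}$ in absolute value. So the off-diagonal part of the integral for $x$ has Frobenius norm $O(|f_j(x)|^{1/2})$.

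Lemma 4 and Hölder's inequality give $\|\Delta_3\|_{\mathrm F}=O(M^{-1/2})$. Since $\Sigma_1\succeq\Pi_\xi/8$ by (10), the same bound holds for $\|\Delta_3\|_*$. ∎

**Lemma 6.** *Let $M$ and then $n$ be sufficiently large, and let $2^n\le l\le4^{(1-\varepsilon)n}$. If $Z_i$ is the sum of $l$ independent uniform elements of $A_i$, then the total variation distance satisfies $d_{\rm TV}(Z_i,Z_1)\le\varepsilon$.*

*Proof.* Let $Z_i'$ be Gaussian with mean $l\mu(A_i)$ and covariance $l\Sigma_i$. Let $\zeta$ be an independent centered Gaussian vector with covariance $\sigma^2I$, where $\sigma=l^{3/8}$.

**Adding noise.** Fix a coordinate $a$, and let $l'$ count the samples in the event given by $(\ast)$. Condition on which samples these are, and on everything except their $a$-th bits. Coordinate $a$ of $Z_i$ is then a translate of $\mathrm{Bin}(l',1/2)$. Shifting this law by one changes it by at most $(l'+1)^{-1/2}$ in total variation. Since $\mathbb E(l'+1)^{-1}\le N/l$,
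$$d_{\rm TV}(Z_i,Z_i+e_a)\le\sqrt{N/l}.$$
By the triangle inequality, rounding $Z_i+\zeta$ to the nearest integer point gives a law within $2n\sigma\sqrt{N/l}=o(1)$ of the law of $Z_i$.

**Gaussian approximation.** For any Borel set $E$, the function $z\mapsto\Pr(z+\zeta\in E)$ has third derivatives $O(\sigma^{-3})$ along unit directions. Replace the summands of $Z_i$, one at a time, by Gaussians with the same mean and covariance. By Taylor's formula, each replacement changes the expectation of this function by $O(n^{3/2}\sigma^{-3})$. Hence
$$d_{\rm TV}(Z_i+\zeta,Z_i'+\zeta)=O(n^{3/2}l^{-1/8})=o(1).$$
Adding noise and rounding cannot increase total variation. It follows that $d_{\rm TV}(Z_i,Z_1)\le d_{\rm TV}(Z_i',Z_1')+o(1)$.

**Comparing the Gaussians.** When $\|\Sigma_i-\Sigma_1\|_*\le1/2$, the formula for Gaussian relative entropy gives
$$2\,\mathrm{KL}(Z_i'\,\|\,Z_1')\le\|\Sigma_i-\Sigma_1\|_*^2+l\,\|\mu(A_i)-\mu(A_1)\|_*^2.$$
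The first term is $O(1/M)+o(1)$ by Lemma 5. The second is at most $36n^3N2^{-\varepsilon n}=o(1)$ by Theorem 1. Pinsker's inequality completes the proof. ∎

**Theorem 2.** *Fix $0<\gamma<1$.*

1. *If $l\ge n^2(n+1)^24^n/\gamma^2$, some mean-based algorithm recovers every halfspace exactly with probability at least $1-\gamma$.*
2. *If $n\ge n_0(\gamma)$ and $1\le l\le4^{(1-\gamma)n}$, then for every mean-based algorithm there is a halfspace $A$ with $\mathbb E\,F(h,A)\le\gamma$.*

*Proof.* **Sufficiency.** Return the halfspace whose mean is nearest in $\ell_1$ to the sample mean. The expected $\ell_1$ error of the sample mean is at most $n/(2\sqrt l)$. By Lemma 1 and Markov's inequality, the algorithm fails with probability at most $n(n+1)2^n/\sqrt l\le\gamma$.

**Necessity.** Take $J=\lceil4/\gamma\rceil$ and $\varepsilon=\gamma/(2J+2)$. Let $n'$ be the least integer with $l\le4^{(1-\varepsilon)n'}$, so that $n'\le n$. If $l$ exceeds a constant $l_0(\gamma)$, then $l\ge2^{n'}$, and Theorem 1 and Lemma 6 apply in dimension $n'$. Appending $n-n'$ zero coordinates makes the $A_i$ halfspaces of $\{0,1\}^n$.

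Every fuzzy set $h$ satisfies
$$\sum_i\sum_{x\in A_i}h(x)\le|h|+\sum_{i<j}|A_i\cap A_j|,$$
and therefore $\frac1J\sum_iF(h,A_i)\le2/J+J\varepsilon$. Apply this to the output on a sample from $A_1$. The classes have equal size, so by Lemma 6, sampling from $A_i$ instead changes $\mathbb E\,F(h,A_i)$ by at most $\varepsilon$. For some $i$, the expected score on $A_i$ is thus at most $2/J+(J+1)\varepsilon\le\gamma$.

It remains to treat $l\le l_0$. Let $A$ be the subcube on which $m$ randomly chosen coordinates vanish, and let $Z$ be the set of coordinates that vanish on the whole sample. With probability $1-o(1)$, we have $|Z|\ge n2^{-l_0-1}$. Given the sample, the chosen coordinates form a uniform $m$-subset of $Z$.

A point with at most $2|Z|/3$ zeros in $Z$ then belongs to $A$ with probability at most $(2/3)^m$. By Hoeffding's inequality, there are at most $2^ne^{-|Z|/18}$ other points. Since $|A|=2^{n-m}$, we get $\mathbb E\,F(h,A)\le2(2/3)^m+o(1)$. This is below $\gamma$ for a large constant $m$. ∎

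## 5 Conclusion

On the Boolean cube, the mean of a halfspace determines its size stably. In the worst case, however, any constant F-score requires the mean to accuracy $2^{-n+o(n)}$, and accuracy of this order already gives exact recovery. Replacing the labeled sample by its mean raises the required number of labels from $O(n)$ to $4^{n+o(n)}$, whichever decoder is used.

The result is asymptotic, and we have not optimized the dimension at which it begins to apply. It also does not cover the second-moment and kernel variants of [3]. We leave open whether moments of some fixed higher degree, known to inverse polynomial accuracy, identify a Boolean halfspace among all halfspaces up to small relative error.

## References

[1] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79, 1997.

[2] A. Alpers, P. Gritzmann, and L. Thorens. Stability and instability in discrete tomography. In *Digital and Image Geometry*, Springer, 2001.

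[3] E. Bauman and K. Bauman. One-class semi-supervised learning: detecting linearly separable class by its mean. arXiv:1705.00797, 2017.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[5] X. Chen, A. De, Y. Huang, S. Nadimpalli, R. A. Servedio, and T. Yang. Halfspaces are hard to test with relative error. arXiv:2511.06171, 2025.

[6] C. K. Chow. On the characterization of threshold functions. In *Symposium on Switching Circuit Theory and Logical Design*, 1961.

[7] A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM* 61, 2014. arXiv:1206.0985.

[8] A. De, I. Diakonikolas, and R. A. Servedio. Inverse problems in approximate uniform generation. arXiv:1211.1722, 2012.

[9] G. Simons. An unexpected expectation. *Ann. Probab.* 5, 1977.
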